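\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\cC{\mathcal C}
\newcommand\cR{\mathcal R}
\newcommand\cCone{\mathcal{C}^{(1)}}
\newcommand\tcCone{\tilde{\mathcal{C}}^{(1)}}
\newcommand\cCtwo{\mathcal{C}^{(2)}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{A Short Proof of Robustness for Comparing Clusterings\\ with Overlaps and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measure of similarity between clusterings should react only slightly when one object enters or leaves one cluster.
DeWolfe, Pra\l{}at, and Th\'eberge proved a theorem of this kind for their score $F^*_{wo}$, which allows for overlaps and outliers, using three lemmas and four cases.
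In this note, we observe that the score is built from sums, maxima, and the single function $ab/c$, evaluated only where its partial derivatives lie in $[-1,1]$.
This gives a short proof of the theorem that treats all four cases at once and has explicit constants.
\end{abstract}

\section{Introduction}
Clustering algorithms are often ranked by how closely their output resembles a reference clustering, and such a ranking is of little use if it can hinge on a single object.
When clusters may overlap and objects may be left unclustered, the resemblance can be measured by the $F^*_{wo}$ score of DeWolfe, Pra\l{}at, and Th\'eberge~\cite{dpt}.
Their main theorem~\cite[Theorem~3]{dpt} bounds the change in this score when one object is moved into or out of one cluster.

In this note, we give a simpler proof of that theorem.
A move can alter the similarities, the weights, the normalization, and the outliers simultaneously.
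Rather than estimating these effects separately, we keep each similarity multiplied by its weight.
Every such product, whether it belongs to a cluster, to the outliers, or to a whole clustering, has the form $ab/c$ with $0 \leq a,b \leq c$, and so one Lipschitz bound controls them all.

\section{Related Work}
The $F^*$ score of two sets~\cite{fstar} is their Jaccard index.
For partitions, the \textit{J-score} of Ahmadinejad et al.~\cite{jscore} takes a size-weighted average of best-match Jaccard indices in each direction, and combines the two by a harmonic mean.
The score $F^*_{wo}$ uses an arithmetic mean, permits overlaps, and has an additional term for outliers.

The only earlier proof of the robustness theorem that we know of is that of DeWolfe et al.~\cite[Appendix~A]{dpt}.
It estimates the change in one Jaccard index, and then in each of the two weighted averages.
The last two estimates are derived a second time for a newly created cluster.
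The results are assembled in four cases, according to whether the cluster is new and whether the object was an outlier.

We keep one idea from that proof: a reference cluster is unaffected unless it contains the moved object or is matched with the changed cluster~\cite[Lemma~6]{dpt}.
The inequality $|X \setminus O^{(1)}| \leq A$ below is also used there, and the second bound in~\eqref{eq:step} is a form of~\cite[Lemma~5]{dpt}.
Our contribution is to write the score in terms of one function, after which a textbook use of the mean value theorem replaces the calculations with fractions and the division into cases.
No result of~\cite{dpt} is assumed.

\section{The Method}
We first recall the score from~\cite{dpt}.
A \textit{clustering} $\cC$ of a finite non-empty set $X$ is a possibly empty set of non-empty subsets of $X$, called \textit{clusters}, and its \textit{outliers} are the objects lying in no cluster.
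Throughout, $0/0$ and a maximum over the empty set are read as $0$.
For $U,T \subseteq X$, let
\begin{equation*}
F^*(U,T) = \frac{|U \cap T|}{|U \cup T|}, \qquad F^*(U,\cC) = \max_{T \in \cC} F^*(U,T).
\end{equation*}
We say that $U$ is \textit{matched} with a cluster attaining this maximum; ties may be broken in any way.
Given clusterings $\cCone$ and $\cCtwo$ with outlier sets $O^{(1)}$ and $O^{(2)}$, put $A = \sum_{C \in \cCone} |C|$ and $B = \sum_{D \in \cCtwo} |D|$.
The score is defined by
\begin{align*}
\hat F^*_w(\cCone,\cCtwo) &= \frac{1}{A} \sum_{C \in \cCone} |C|\, F^*(C,\cCtwo),\\
\hat F^*_{wo}(\cCone,\cCtwo) &= \frac{|O^{(1)}|}{|X|} F^*(O^{(1)},O^{(2)}) + \frac{|X \setminus O^{(1)}|}{|X|} \hat F^*_w(\cCone,\cCtwo),\\
F^*_{wo}(\cCone,\cCtwo) &= \tfrac12 \hat F^*_{wo}(\cCone,\cCtwo) + \tfrac12 \hat F^*_{wo}(\cCtwo,\cCone).
\end{align*}

Next, we rewrite the score using the function
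\begin{equation*}
\varphi(a,b,c) = \frac{ab}{c} \qquad \text{on the convex set} \qquad K = \{(a,b,c) \in \mathbb{R}^3 : 0 \leq a \leq c,\ 0 \leq b \leq c\}.
\end{equation*}
Define the weighted similarities
\begin{equation*}
w(U,T) = |U|\,F^*(U,T) = \varphi\big(|U|,\, |U \cap T|,\, |U \cup T|\big), \qquad w(U,\cC) = \max_{T \in \cC} w(U,T).
\end{equation*}
Substituting into the definitions gives
\begin{equation}\label{eq:score}
\begin{aligned}
2|X|\, F^*_{wo}(\cCone,\cCtwo) ={}& w(O^{(1)},O^{(2)}) + w(O^{(2)},O^{(1)})\\
&+ \varphi\Big(|X \setminus O^{(1)}|,\ \sum_{C \in \cCone} w(C,\cCtwo),\ A\Big)\\
&+ \frac{|X \setminus O^{(2)}|}{B} \sum_{D \in \cCtwo} w(D,\cCone).
\end{aligned}
\end{equation}
Both uses of $\varphi$ are at points of $K$.
For $w$ this is clear.
On the second line of~\eqref{eq:score}, it holds because the clusters of $\cCone$ cover $X \setminus O^{(1)}$ and $w(C,\cCtwo) \leq |C|$.

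\section{Properties}\label{sec:properties}
In this section, we state the robustness theorem and the one lemma behind it.
Two clusterings \textit{differ by a move} of the object $x$ if they are, in either order,
\begin{equation*}
\cR \cup \{S\} \qquad \text{and} \qquad \cR \cup \{S \cup \{x\}\},
\end{equation*}
where $x \notin S$, and the set $\cR$ of untouched clusters contains neither $S$ nor $S \cup \{x\}$.
We allow $S = \emptyset$; then the first clustering is understood to be $\cR$, and the move creates or destroys the cluster $\{x\}$.
For a reference clustering $\cCtwo$, let
\begin{align*}
\gamma &= |\{D \in \cCtwo : x \in D, \text{ or } D \text{ is matched with } S \text{ in } \cR \cup \{S\}\}|,\\
\Gamma &= |\{D \in \cCtwo : x \in D\}|.
\end{align*}

These are exactly the moves and counts treated in~\cite[Appendix~A]{dpt}.
They make explicit two conventions that the statement in~\cite{dpt} leaves to its proof.
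A removal is an addition run backwards, so its matches are taken after the move, and a move does not merge two clusters.
Without either convention, the theorem would assert a change of $\bigO(1/|X|)$ in one of the following examples, so both are necessary.

\begin{prop}\label{prop:conventions}
The change in $F^*_{wo}$ can stay bounded away from $0$ as $|X| \to \infty$, although no cluster of $\cCtwo$ contains $x$ or is initially matched with the changed cluster, if
\begin{enumerate}
\item $x$ is removed from a cluster, or
\item adding $x$ makes two clusters equal, and one copy is discarded.
\end{enumerate}
\end{prop}
\begin{proof}
For the first claim, take $X = \{1,2,3,4,x,y_1,\dots,y_m\}$.
Let $\cCtwo$ consist of the sets $D_i = \{1,2,y_i\}$, and let $\cCone$ consist of $\{1,2,x\}$ and the sets $E_i = \{1,2,3,4,y_i\}$.
Then $D_i$ and $E_i$ are each other's unique best match, with similarity $3/5$.
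Once $x$ is removed, every $D_i$ is matched with $\{1,2\}$, with similarity $2/3$.
Each clustering has at most three outliers, so the change tends to $\frac12(\frac23 - \frac35) = \frac1{30}$ as $m \to \infty$.

For the second claim, let $X$ be the disjoint union of $S$, $T$, and $\{x\}$, with $|S| = |T| = m$.
Take $\cCone = \{S, S \cup \{x\}, T\}$ and $\cCtwo = \{T\}$, and add $x$ to $S$.
The score changes by $\frac12\big(\frac{m}{2m+1} - \frac{m}{3m+1}\big)$, which tends to $\frac1{12}$.
\end{proof}

We now state the theorem of DeWolfe et al., with explicit constants.

\begin{thm}\label{thm:robust}
Let $\cCone$, $\tcCone$, and $\cCtwo$ be clusterings of $X$, where $\cCone$ and $\tcCone$ differ by a move of $x$.
Let $k = \gamma$ if $|\cCone| = |\tcCone|$, and let $k = \Gamma$ otherwise.
Then
\begin{equation*}
\left| F^*_{wo}(\cCone,\cCtwo) - F^*_{wo}(\tcCone,\cCtwo) \right| \leq \frac{1}{2|X|} \left( 7 + \frac{|X \setminus O^{(2)}|\, k}{B} \right).
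\end{equation*}
\end{thm}

The right-hand side is at most $\frac{4}{|X|} \max\{1, |X \setminus O^{(2)}|\,k/B\}$, which gives both bounds of~\cite[Theorem~3]{dpt}.
We prove Theorem~\ref{thm:robust} in Appendix~\ref{app:proof}, using only~\eqref{eq:score} and the following fact.

\begin{lem}\label{lem:lip}
For all $(a,b,c)$ and $(a',b',c')$ in $K$,
\begin{equation*}
|\varphi(a,b,c) - \varphi(a',b',c')| \leq |a - a'| + |b - b'| + |c - c'|.
\end{equation*}
\end{lem}

\begin{remark}
The proof never uses that clusters are distinct.
Hence the bound also covers a move that makes two clusters equal, as long as both copies are kept.
\end{remark}

\section{Conclusion}
In this note, we derived the robustness of $F^*_{wo}$ from the fact that $ab/c$ is Lipschitz for $0 \leq a,b \leq c$.
The same function describes both the weighting of one set and the normalization of a whole clustering, and it remains Lipschitz at the origin.
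For this reason, outliers, new clusters, and empty clusterings need no separate estimates.

\appendix
\section{Proof of Theorem~\ref{thm:robust}}\label{app:proof}

\begin{thm*}[\textbf{\ref{thm:robust}}]
Let $\cCone$, $\tcCone$, and $\cCtwo$ be clusterings of $X$, where $\cCone$ and $\tcCone$ differ by a move of $x$.
Let $k = \gamma$ if $|\cCone| = |\tcCone|$, and let $k = \Gamma$ otherwise.
Then
\begin{equation*}
\left| F^*_{wo}(\cCone,\cCtwo) - F^*_{wo}(\tcCone,\cCtwo) \right| \leq \frac{1}{2|X|} \left( 7 + \frac{|X \setminus O^{(2)}|\, k}{B} \right).
\end{equation*}
\end{thm*}

We begin with the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
On the convex set $K \cap \{c > 0\}$, the partial derivatives $b/c$, $a/c$, and $-ab/c^2$ of $\varphi$ lie in $[-1,1]$, so the mean value theorem gives the bound.
The only other point of $K$ is the origin, for which the bound follows from $0 \leq \varphi(a,b,c) \leq a$.
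\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
If a set $U$ gains or loses one object while $T$ is fixed, then $|U|$ changes by $1$, one of $|U \cap T|$ and $|U \cup T|$ changes by $1$, and the other stays the same.
By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:step}
w(U,T) \text{ changes by at most } 2, \qquad w(T,U) \text{ changes by at most } 1.
\end{equation}
Recall also that a maximum changes by no more than the largest change among its entries.

The claim is symmetric in $\cCone$ and $\tcCone$, so let the move replace $S$ by $S \cup \{x\}$.
An empty $S$ may be kept as a member of $\cCone$, since it has no effect on~\eqref{eq:score}.
We bound the change in each line of~\eqref{eq:score}.

The set $O^{(1)}$ either loses $x$ or stays the same, so the first line changes by at most $2 + 1 = 3$.

On the second line, $|X \setminus O^{(1)}|$ and $A$ each change by at most $1$.
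The sum changes only in the term for $S$, and by at most $2$, by~\eqref{eq:step}.
By Lemma~\ref{lem:lip}, this line changes by at most $1 + 2 + 1 = 4$.

On the third line, each term $w(D,\cCone) = \max\{w(D,\cR), w(D,S)\}$ changes by at most $1$, by~\eqref{eq:step}.
If $D$ is not counted by $k$, then $x \notin D$, and $S$ is either empty or not the match of $D$.
These two facts give, respectively, the two inequalities
\begin{equation*}
w(D, S \cup \{x\}) \leq w(D,S) \leq w(D,\cR),
\end{equation*}
so the term for $D$ does not change.
Thus the third line changes by at most $|X \setminus O^{(2)}|\,k/B$.

Adding the three bounds and dividing by $2|X|$ completes the proof.
\end{proof}

\end{document}
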